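# The rate of convergence for the cyclic projections algorithm: a short proof of the Deutsch–Hundal bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

For finitely many closed convex sets with a common point in a real Hilbert space, Deutsch and Hundal bounded the distance from the cyclic projection iterates to their weak limit in terms of angles between the sets. We give a short proof of their bounds, with the same hypotheses and constants. It rests on one monotone sequence of real numbers and an estimate for a single cycle. We also correct a minor slip in the original statement for the first cycle.

*MSC:* 41A65; 46C05; 47H09

*Keywords:* Convex feasibility problem; Cyclic projections; Rate of convergence; Angle between convex sets

## 1. Introduction

The *convex feasibility problem* asks for a common point of finitely many closed convex sets in a Hilbert space. The cyclic projections algorithm (CPA) looks for one by projecting onto each set in turn. Bregman [4] showed that, if a common point exists, the iterates converge weakly to such a point. For two closed subspaces, Aronszajn [1] estimated the error by means of the angle between them, and Kayalar and Weinert [8] proved his estimate sharp. Deutsch and Hundal introduced ε-angles between convex sets and extended the estimate to that setting [6, Theorem 4.6].

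Our purpose is to simplify the proof of their theorem. The only earlier proof we know is the original one, and we keep its geometric idea: the errors lie in a certain cone, so intersecting the sets with that cone does not disturb the iterates. We make two changes.

First, membership in the cone is read off from one chain of scalar inequalities, (3.2) below. This replaces the telescoping vector sum, the regrouping of sums of cones, and the appeal to the equality of weak and norm closures in [6, Theorem 3.8].

Second, we estimate only one cycle and then restart the algorithm. Both angles in the theorem come from this one estimate. The two product identities of [6, Lemma 4.5], and the separate arguments built on them, are no longer needed. No result of [6] is assumed.

The test vector in (3.2) is the classical one for separating a point from a convex set, and it also underlies the Hilbert space proof of the closure theorem just mentioned. For related uses of sequences whose steps lie in a cone, see [2, Proposition 2.4] and the proof of [3, Theorem 2.5].

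Section 2 sets up the algorithm, and Section 3 locates the errors in the cone. Section 4 contains the main result (Theorem 4.2), followed by an example and a corollary that its proof does not need.

## 2. The problem

Let $H$ be a real Hilbert space. For a nonempty closed convex set $A\subset H$, write $P_Ay$ for the unique point of $A$ nearest to $y$. We need one property of this map.

**Fact 2.1** (*Variational inequality*). *For all $y\in H$ and $a\in A$,*
$$\langle y-P_Ay,\;a-P_Ay\rangle\le 0. \tag{2.1}$$

This is classical; see [5, Theorem 4.1]. Expanding $\|(y-P_Ay)-(a-P_Ay)\|^2$ gives
$$\|P_Ay-a\|^2+\|y-P_Ay\|^2\le\|y-a\|^2. \tag{2.2}$$

Throughout, $C_1,\dots,C_r$ are closed convex subsets of $H$ with $C:=\bigcap_1^r C_j\ne\emptyset$. The CPA started at $x\in H$ is the sequence
$$x_0=x,\qquad x_{kr+j}=P_{C_j}x_{kr+j-1}\quad(k\ge0,\ 1\le j\le r). \tag{2.3}$$
Thus $x_{kr}=T^kx$, where $T:=P_{C_r}\cdots P_{C_1}$. By (2.2), $\|x_n-c\|$ is nonincreasing for each $c\in C$.

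The next theorem supplies the point from which errors are measured. It is quoted without proof in [6]. To be self-contained we recall the standard argument, whose last step is associated with Opial [9].

**Theorem 2.2** (*Bregman [4]*). *The sequence $(x_n)$ has a weak limit $x_\infty$, and $x_\infty\in C$.*

**Proof.** By (2.2) with $a\in C$, the sequence is bounded and $x_n-x_{n+1}\to0$. Let $z$ be the weak limit of a subsequence. Each $C_j$ is visited every $r$ steps, so $z$ is also the weak limit of points $a_k\in C_j$. Taking $A=C_j$, $y=z$, $a=a_k$ in (2.1) and letting $k\to\infty$ gives $z=P_{C_j}z$. Hence $z\in C$.

If $z'$ is another such limit, then
$$2\langle x_n,z-z'\rangle=\|x_n-z'\|^2-\|x_n-z\|^2+\|z\|^2-\|z'\|^2$$
converges. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, and $z=z'$. A bounded sequence in $H$ with only one weak subsequential limit converges weakly. □

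## 3. ε-dual cones

We write $\operatorname{cone}S$ for the set of finite nonnegative linear combinations of elements of $S$.

**Definition 3.1** ([6]). For $\varepsilon\ge0$, the *ε-dual cone* of a nonempty closed convex set $A$ is
$$A^{\circ,\varepsilon}:=\operatorname{cone}\{y-P_Ay\mid \|y\|\le\varepsilon\}.$$
Given closed convex sets $D_1,\dots,D_r$ containing $0$, put
$$D^\varepsilon:=\overline{D_1^{\circ,\varepsilon}+\cdots+D_r^{\circ,\varepsilon}}. \tag{3.1}$$

Thus $D^\varepsilon$ is a closed convex cone that contains $y-P_{D_j}y$ for every $j$ whenever $\|y\|\le\varepsilon$. The main proof uses nothing else about it. When $0\in C$, we write $C^\varepsilon$ for the cone formed in this way from $C_1,\dots,C_r$.

The following lemma is the case of [6, Theorem 3.8] that we need.

**Lemma 3.2.** *Suppose $x_\infty=0$, and let $\varepsilon=\|x_0\|$ and $K=C^\varepsilon$. Then $x_m\in K$ for all $m\ge0$.*

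**Proof.** For every $n$ we have $\|x_n\|\le\varepsilon$, and hence $x_n-x_{n+1}\in K$. Put $p=P_Kx_m$ and $v=x_m-p$. The points $0$ and $p+(x_n-x_{n+1})$ lie in $K$. Substituting them for $a$ in (2.1) gives $\langle v,p\rangle\ge0$ and $\langle v,x_n-x_{n+1}\rangle\le0$. Therefore
$$\|v\|^2\le\langle v,x_m\rangle\le\langle v,x_{m+1}\rangle\le\langle v,x_{m+2}\rangle\le\cdots. \tag{3.2}$$
These inner products tend to $\langle v,x_\infty\rangle=0$, so $v=0$. □

## 4. ε-angles

**Definition 4.1** ([6]). Let $D_1,\dots,D_r$ be closed convex sets containing $0$, let $\varepsilon\ge0$, and let $i\in\{1,r\}$. The cosine of their *$i$th ε-angle* is
$$c_i(D_1,\dots,D_r;\varepsilon):=\sup\left\{\frac{\|P_{D_r\cap D^\varepsilon}\cdots P_{D_1\cap D^\varepsilon}y\|}{\|y\|}\;\middle|\;y\in D_i\cap D^\varepsilon,\ \|y\|=\varepsilon\right\}. \tag{4.1}$$
Its value is taken to be $0$ if $\varepsilon=0$ or if there is no such $y$.

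**Theorem 4.2** (*Deutsch–Hundal*). *Let $C_1,\dots,C_r$ be closed convex subsets of $H$ with a common point. Let $(x_n)$ be the CPA started at any $x\in H$, with weak limit $x_\infty$. Put $c_{r,0}:=1$ and*
$$c_{i,k}:=c_i(C_1-x_\infty,\dots,C_r-x_\infty;\|x_{ik}-x_\infty\|)\qquad(i\in\{1,r\},\ k\ge1).$$
*Then, for every $n\ge1$,*
$$\|T^nx-x_\infty\|\le c_{r,n-1}\|T^{n-1}x-x_\infty\| \tag{4.2}$$
*and*
$$\|T^nx-x_\infty\|\le c_{1,1}\left[\prod_{k=1}^{n-1}c_{r,k}\right]\|x-x_\infty\|. \tag{4.3}$$
*For $n\ge2$, the right side of (4.2) is at most the right side of (4.3).*

**Proof.** Translate the sets and the iterates so that $x_\infty=0$. We claim that, for $i\in\{1,r\}$, any starting point $x_0\in C_i$ whose CPA converges weakly to $0$ satisfies
$$\|Tx_0\|\le c_i(C_1,\dots,C_r;\|x_0\|)\,\|x_0\|. \tag{4.4}$$
This is trivial if $x_0=0$. Otherwise let $K$ be the cone of Lemma 3.2. For $1\le j\le r$, the point $x_j$ is nearest to $x_{j-1}$ in $C_j$ and lies in $K$, so it is also nearest in $C_j\cap K$. Hence $Tx_0=P_{C_r\cap K}\cdots P_{C_1\cap K}x_0$. Since $x_0\in C_i\cap K$, we may take $y=x_0$ in (4.1), which proves (4.4).

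Now let $x$ be the given starting point. Restarting at $x_{kr}\in C_r$, with $k\ge1$, produces a tail of $(x_n)$. Restarting at $x_1\in C_1$ produces $x_1,x_1,x_2,\dots$. Neither changes the weak limit, so (4.4) gives
$$\|x_{(k+1)r}\|\le c_{r,k}\|x_{kr}\|\quad(k\ge1),\qquad \|x_r\|\le c_{1,1}\|x_1\|.$$
Together with $\|x_r\|\le\|x_1\|\le\|x\|$, these yield (4.2) and, by induction, (4.3). For the last assertion, multiply (4.3) for $n-1$ by $c_{r,n-1}$. □

In [6, (4.16)] the two bounds are printed as a single chain for all $n\ge1$. Both bounds hold for $n=1$, as we have just shown. The comparison between their right sides, however, can fail for $n=1$. It is the only part of the printed statement that Theorem 4.2 omits.

**Example 4.3.** Let $C_1$ and $C_2$ be the horizontal and vertical axes in $\mathbb R^2$, and let $x=(1,1)$. Then $x_1=(1,0)$ and $x_2=x_\infty=0$. Also, $C^\varepsilon=\mathbb R^2$ for $\varepsilon>0$ and $P_{C_2}P_{C_1}=0$, so $c_{1,1}=0$. For $n=1$, the right side of (4.2) is $\sqrt2$, while that of (4.3) is $0$.

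The chain (3.2) was obtained without using the cyclic order or any convergence. It therefore also gives a bound for projections taken in an arbitrary order. The weak limit is then replaced by the *asymptotic center* of the iterates in $C$, a notion due to Edelstein [7].

**Corollary 4.4** (*of the proof*). *Let $j_1,j_2,\dots$ be any sequence in $\{1,\dots,r\}$, let $y_0\in H$, and put $y_k=P_{C_{j_k}}y_{k-1}$. The function $\varphi(c):=\lim_k\|y_k-c\|^2$ has a unique minimizer $z$ on $C$. If $1\le m\le n$ and each of $1,\dots,r$ occurs among $j_m,\dots,j_n$, then*
$$\|y_n-z\|\le c_1(C_{j_m}-z,\dots,C_{j_n}-z;\|y_m-z\|)\,\|y_m-z\|.$$

**Proof.** The limit defining $\varphi$ exists by (2.2), and $\sqrt\varphi$ is 1-Lipschitz on $C$. The parallelogram law gives
$$\tfrac14\|a-b\|^2=\tfrac12\varphi(a)+\tfrac12\varphi(b)-\varphi\bigl(\tfrac{a+b}2\bigr)\qquad(a,b\in C).$$
Hence minimizing sequences are Cauchy, and there is exactly one minimizer.

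Translate so that $z=0$. We may assume $\varepsilon:=\|y_m\|>0$. Let $K=C^\varepsilon$. Repeating a summand does not change a sum of convex cones, so $K$ is also the cone (3.1) of the list $C_{j_m},\dots,C_{j_n}$.

Fix $l\ge m$, and put $p=P_Ky_l$ and $v=y_l-p$. As in (3.2), $\langle v,y_k\rangle\ge\|v\|^2$ for $k\ge l$. Equivalently,
$$\|y_k-v\|^2\le\|y_k\|^2-\|v\|^2\qquad(k\ge l). \tag{4.5}$$

Next we show that $v\in C$. Since $0\in K$, we have $\|v\|\le\|y_l\|\le\varepsilon$. Thus, for each $j$, the vector $w:=v-P_{C_j}v$ lies in $K$. Apply (2.1) to $K$ with $y=y_l$ and $a=p+w$, and to $C_j$ with $y=v$ and $a=0$. This gives
$$\|w\|^2=\langle w,v\rangle-\langle w,P_{C_j}v\rangle\le0,$$
so $v\in C_j$.

Now (4.5) gives $\varphi(v)\le\varphi(0)-\|v\|^2$, which forces $v=0$. Hence $y_l\in K$ for every $l\ge m$. As in the proof of (4.4), and because $y_m\in C_{j_m}\cap K$,
$$y_n=P_{C_{j_n}\cap K}\cdots P_{C_{j_m}\cap K}\,y_m.$$
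Taking $y=y_m$ in (4.1) completes the proof. □
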